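# Inverse Time Dependency by One Induction on the Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu et al. (ICDM 2009) showed that the time their Primal Gradient Solver needs to guarantee a fixed generalization error decreases as the training set grows. Their proof imports a primal-dual regret bound and a fast-rate theorem based on localized Rademacher complexities. We give an elementary proof that imports neither. Its main step is one induction on the number of samples: each sample is exchanged for an affine function, which is then absorbed into a strongly convex offset. The argument needs no localization, no complexity estimate for a function class, and no tail inequality other than Markov's. It covers every $p\in(1,2]$ and every convex Lipschitz loss of a linear predictor, on bounded or unbounded domains. The constants are explicit, and the sample-size term is logarithmic in the confidence.**

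*Keywords – inverse time dependency; Primal Gradient Solver; strong convexity; fast rates; exponential moments*

## I. INTRODUCTION

In regularized learning, a linear predictor $w\in S\subset\mathbb R^n$ is judged by the *generalization objective*

$$F_\sigma(w)=\sigma r(w)+l(w),\qquad l(w)=\mathbb E_\theta f_\theta(w).\tag{1}$$

Here $\sigma>0$, and $f_\theta(w)$ is the loss on a sample $\theta$. It depends on $w$ only through $\langle w,x\rangle$, where $x$ is the feature vector of $\theta$. A solver sees $m$ independent copies $\theta_1,\dots,\theta_m$ of $\theta$ and works on the *empirical objective*

$$\hat F_\sigma(w)=\sigma r(w)+\hat l(w),\qquad \hat l(w)=\frac1m\sum_{i=1}^m f_{\theta_i}(w).\tag{2}$$

Shalev-Shwartz and Srebro [16] found that, for the $\ell_2$ SVM, more data can shorten the time needed to reach a given accuracy. Zhu et al. [20] extended this to convex Lipschitz losses and the regularizers

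$$r(w)=\frac{\|w\|_p^2}{2(p-1)},\qquad p\in(1,2],\tag{3}$$

using their Primal Gradient Solver (PGS). The argument has two steps.

**Step 1: optimization.** PGS nearly minimizes (2). In [20] this follows from the regret bound of Kakade and Shalev-Shwartz [3]. PGS is a form of regularized dual averaging, for which short telescoping proofs are now standard; see Xiao [19] and McMahan [12]. We include such a proof and claim no novelty for it.

**Step 2: generalization.** Every near-minimizer of (2) nearly minimizes (1), with an additional error of order $\log(1/\delta)/(\sigma m)$ at confidence $1-\delta$. This is the difficult step, and [20] quotes it from Sridharan, Srebro and Shalev-Shwartz [17]. Their proof peels the domain into level sets. It controls them using the contraction principle, the Rademacher bound of [5], and a concentration inequality for suprema. Bach's textbook treatment of the Euclidean case [1, Section 4.5] needs only one level set, but keeps the other tools.

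Localization can also be replaced by a negative offset inside the supremum, as in Liang, Rakhlin and Sridharan [11]. The work closest to ours in method is that of Lecué and Rigollet [9], who symmetrize and contract inside an exponential moment and then sum over a finite dictionary. Vijaykumar [18] finishes a similar calculation with covering numbers, and Kanade et al. [6] with an exponential Efron–Stein inequality.

Our contributions are the following.

- We prove Step 2 by a single induction (Lemma 3). The idea is to state the hypothesis for *all* strongly convex offsets at once. This family is closed under adding an affine function, and one sample costs no more than an affine function (Lemma 2).
- We recover both theorems of [20], with explicit constants. The two steps use the same elementary inequality (Lemma 1), and every lemma is proved in this paper.

Section II fixes the assumptions. Section III states the theorems, and Section IV specializes them to three losses. Section V contains the proofs. Sections VI and VII discuss and summarize the argument.

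## II. MATH BACKGROUND AND TERMINOLOGY

We write $\|\cdot\|=\|\cdot\|_p$ and $1/p+1/q=1$. The domain $S$ is closed and convex and contains the solver's starting point $0$. This includes the two domains treated in [20], namely $\mathbb R^n$ and the $\ell_p$ ball. Minima and suprema of functions are taken over $S$.

**TABLE I. NOTATION**

| Symbol | Meaning |
|---|---|
| $w^*$, $\hat w$ | minimizers of $F_\sigma$ and $\hat F_\sigma$ |
| $\tilde w$ | output of PGS |
| $u$ | reference predictor |
| $G(w)$ | $F_\sigma(w)-F_\sigma(w^*)$ |
| $\hat G(w)$ | $\hat F_\sigma(w)-\hat F_\sigma(w^*)$ |
| $H_t$ | $1+\frac12+\dots+\frac1t$, which is at most $1+\ln t$ |

**Definition 1:** A function $g$ is *$K$-Lipschitz* if $|g(w)-g(w')|\le K\|w-w'\|$ for all $w,w'\in S$.

**Definition 2:** A continuous function $P$ is *$\mu$-strongly convex*, where $\mu>0$, if for all $w,v\in S$ and $\alpha\in[0,1]$,

$$P(\alpha w+(1-\alpha)v)\le\alpha P(w)+(1-\alpha)P(v)-\tfrac\mu2\alpha(1-\alpha)\|w-v\|^2.$$

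Such a function has a unique minimizer. It remains $\mu$-strongly convex when a continuous convex function is added to it.

**Example 1:** The regularizer (3) is $1$-strongly convex. This is classical [2], and the Appendix includes the calculation.

As in [20], **each $f_\theta$ is assumed convex and $L$-Lipschitz on $S$**, with $L>0$. We also assume that the expectation in (1) is well defined and finite.

**Proposition 1:** For each $\theta$ there is an $L$-Lipschitz linear function $\pi_\theta$ such that

$$|f_\theta(w)-f_\theta(w')|\le|\pi_\theta(w)-\pi_\theta(w')|\qquad(w,w'\in S).\tag{4}$$

Usually the loss is $\rho$-Lipschitz in the scalar prediction and $\rho\|x\|_q\le L$. In that case $\pi_\theta(w)=\rho\langle w,x\rangle$ works. The Appendix checks the general case.

**Lemma 1:** Let $P$ be $\mu$-strongly convex with minimizer $v$, and let $g$ be $K$-Lipschitz. For all $w\in S$,

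$$P(w)\ge P(v)+\tfrac\mu2\|w-v\|^2,\tag{5}$$

$$P(w)+g(w)\ge P(v)+g(v)-\frac{K^2}{2\mu}.\tag{6}$$

*Proof:* The left side of the inequality in Definition 2 is at least $P(v)$. Subtract $P(v)$, divide by $\alpha$ and let $\alpha\to0$ to get (5). Then (6) follows from $\frac\mu2s^2-Ks\ge-\frac{K^2}{2\mu}$ with $s=\|w-v\|$. ■

## III. MAIN RESULT

### A. Primal Gradient Solver

The solver of [20] starts at $w_0=0$. At iteration $t=1,\dots,T$ it does the following.

1. It draws a fresh uniformly random batch of $k$ training samples. Let $g_t$ be their average loss.
2. It picks any subgradient $\lambda_t\in\partial g_t(w_{t-1})$ with $\|\lambda_t\|_q\le L$.
3. It sets

$$w_t=\operatorname*{argmin}_{w\in S}\ \big\{(t+1)\sigma r(w)+\langle\lambda_1+\dots+\lambda_t,w\rangle\big\}.\tag{7}$$

The output is $\tilde w=w_i$, with $i$ drawn uniformly from $\{1,\dots,T\}$.

In [20] the update is written as $\nabla r^*(z)$, where $z=-(\lambda_1+\dots+\lambda_t)/((t+1)\sigma)$ and $r^*(z)=\sup_w\{\langle w,z\rangle-r(w)\}$. This is the point (7), because the maximizer in that supremum is a subgradient of $r^*$ at $z$. The bound on $\lambda_t$ is automatic in the interior of $S$, and the analysis in [20] uses it at every iterate (see Section VI).

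### B. Inverse Dependency on Training Data Size

The first theorem controls the optimization error.

**Theorem 1** (proved in Section V.A)**:** Fix any training set and any $\delta\in(0,1)$. With probability at least $1-\delta$ over the solver's choices,

$$\hat F_\sigma(\tilde w)\le\hat F_\sigma(\hat w)+\frac{L^2H_{T+1}}{2\sigma T\delta}.\tag{8}$$

The second is the main theorem.

**Theorem 2** (proved in Section V.B)**:** Let $\sigma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training set and the solver's choices, every $u\in S$ satisfies

$$l(\tilde w)\le l(u)+\frac{\sigma\|u\|_p^2}{2(p-1)}+\frac{2L^2H_{T+1}}{\sigma T\delta}+\frac{32L^2\ln(4/\delta)}{\sigma m}.\tag{9}$$

In particular, given $\epsilon,W>0$, choose $\sigma=\epsilon(p-1)/W^2$. Suppose that the denominator below is positive and that

$$\frac{T}{H_{T+1}}\ \ge\ \frac{8L^2/\delta}{\dfrac{2\epsilon^2(p-1)}{W^2}-\dfrac{128L^2\ln(4/\delta)}{m}}.\tag{10}$$

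Then, with probability at least $1-\delta$, we have $l(\tilde w)\le l(u)+\epsilon$ for all $u\in S$ with $\|u\|_p\le W$.

For $W=\|u\|_p$, condition (10) is the iteration bound of [20, Theorem 2]:

$$\frac{1/\delta}{2\epsilon^2(p-1)/\|u\|_p^2-\tilde O(1/m)},$$

with its suppressed factors written out. The factor $H_{T+1}$ is the $\log T$ of [20, Theorem 1]. That paper carries it inside $\tilde O$ in its equations (20)–(21) and omits it from its final display.

The right side of (10) decreases with $m$, while the cost of an iteration does not depend on $m$. For $k=1$ that cost is $O(n)$, or $O(d)$ when $p=2$ and samples have $d$ non-zero features on average [20]. This is the inverse time dependency.

## IV. APPLICATIONS

Let $\theta=(x,y)$ with $\|x\|_q\le X$. The theorems apply to the three losses considered in [20], with their usual subgradients.

- **Hinge and logistic loss**, $y\in\{-1,1\}$. On any domain, take $\pi_\theta(w)=\langle w,x\rangle$ and $L=X$.
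- **Least square loss**, $|y|\le Y$. On $S=\{w:\|w\|_p\le B\}$, take $\pi_\theta(w)=2(BX+Y)\langle w,x\rangle$ and $L=2X(BX+Y)$.

## V. PROOF OF THE MAIN THEOREMS

### A. Proof of Theorem 1

For the analysis, let the solver draw one more batch and subgradient $\lambda_{T+1}$. Put

$$Q_t(w)=t\sigma r(w)+\langle\lambda_1+\dots+\lambda_t,w\rangle,\qquad Q_0=0.$$

For $0\le t\le T$, the function $Q_t+\sigma r$ is $(t+1)\sigma$-strongly convex with minimizer $w_t$. Adding $\langle\lambda_{t+1},\cdot\rangle$ turns it into $Q_{t+1}$. So (6) and $Q_t(w_t)\ge\min Q_t$ give

$$\min Q_{t+1}\ge\min Q_t+\sigma r(w_t)+\langle\lambda_{t+1},w_t\rangle-\frac{L^2}{2\sigma(t+1)}.$$

Sum over $t$ and use $\min Q_{T+1}\le Q_{T+1}(\hat w)$:

$$\sum_{t=0}^T\big[\sigma r(w_t)-\sigma r(\hat w)+\langle\lambda_{t+1},w_t-\hat w\rangle\big]\le\frac{L^2H_{T+1}}{2\sigma}.\tag{11}$$

The inner product is at least $g_{t+1}(w_t)-g_{t+1}(\hat w)$, whose expectation given the past is $\hat l(w_t)-\hat l(\hat w)$. Hence the $t$-th summand has expectation at least $\mathbb E[\hat F_\sigma(w_t)-\hat F_\sigma(\hat w)]\ge0$. Dropping $t=0$ and dividing by $T$ yields

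$$\mathbb E[\hat F_\sigma(\tilde w)-\hat F_\sigma(\hat w)]\le\frac{L^2H_{T+1}}{2\sigma T}.$$

Markov's inequality gives (8). ■

### B. Proof of Theorem 2

We will bound an exponential moment of $\sup(G-2\hat G)$. Set $\eta=\sigma/(16L^2)$ and $K=\eta L$, and define

$$h_\theta(w)=\eta\,[f_\theta(w)-f_\theta(w^*)],\qquad \bar h=\mathbb E_\theta h_\theta,\qquad\psi_\theta(w)=\eta\,\pi_\theta(w-w^*).$$

The function $\psi_\theta$ is affine and $K$-Lipschitz. By (4),

$$|h_\theta(w)|\le|\psi_\theta(w)|,\qquad|h_\theta(w)-h_\theta(w')|\le|\psi_\theta(w)-\psi_\theta(w')|.\tag{12}$$

Let $\Gamma=\eta G/4$. It is strongly convex with modulus $\eta\sigma/4=4K^2$, and its minimum is $\Gamma(w^*)=0$. By (5),

$$2\psi_\theta(w)^2\le2K^2\|w-w^*\|^2\le\Gamma(w).\tag{13}$$

All suprema below are of continuous functions. They can be taken over a countable dense subset of $S$, so they are measurable.

The first lemma exchanges one centered sample for an affine function. It is a one-sample form of symmetrization and contraction [10, Theorem 4.12].

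**Lemma 2:** Let $A:S\to\mathbb R$ be continuous, and suppose that $M(\varphi)=\exp\sup(A+\varphi)$ is finite for every Lipschitz $\varphi$. Then

$$\mathbb E_\theta M(\bar h-h_\theta)\le\tfrac12\,\mathbb E_\theta\big[M(2\psi_\theta)+M(-2\psi_\theta)\big].$$

*Proof:* Write $a_\pm=M(\pm2h_\theta)$ and $b_\pm=M(\pm2\psi_\theta)$. The map $M$ is a supremum of the convex maps $\varphi\mapsto e^{A(w)+\varphi(w)}$. So Jensen's inequality gives

$$\mathbb E_\theta M(\bar h-h_\theta)\le\tfrac12M(2\bar h)+\tfrac12\mathbb E_\theta M(-2h_\theta)\le\tfrac12\mathbb E_\theta[a_++a_-].$$

Now fix $\theta$ and put $b=\max(b_+,b_-)$. The first part of (12) gives $a_\pm\le b$. The second gives $a_+a_-\le b_+b_-$, because for all $w,w'$,

$$A(w)+2h_\theta(w)+A(w')-2h_\theta(w')\le A(w)+A(w')+2|\psi_\theta(w)-\psi_\theta(w')|\le\ln(b_+b_-).$$

Therefore

$$0\le(b-a_+)(b-a_-)\le b\,(b_++b_--a_+-a_-),$$

and so $a_++a_-\le b_++b_-$. ■

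The induction moves this affine function into the offset. Write $\xi_i=\bar h-h_{\theta_i}-\Gamma$.

**Lemma 3:** For every $0\le t\le m$ and every non-random $\mu$-strongly convex function $R$,

$$\mathbb E\exp\sup(\xi_1+\dots+\xi_t-R)\le\exp\Big(\frac{2tK^2}{\mu}-\min R\Big).\tag{14}$$

*Proof:* For $t=0$ the two sides are equal. Assume (14) for some $t<m$ and all $R$.

Condition on $\theta_1,\dots,\theta_t$ and apply Lemma 2 to $\theta=\theta_{t+1}$, with $A=\xi_1+\dots+\xi_t-\Gamma-R$. Its finiteness condition holds because $R$ grows quadratically by (5). For each fixed $\theta$, the functions

$$R_\theta^\pm=R+\Gamma\mp2\psi_\theta$$

are again $\mu$-strongly convex. By independence we may integrate over $\theta_1,\dots,\theta_t$ with $\theta$ fixed, and apply the induction hypothesis to $R_\theta^\pm$. This gives

$$\mathbb E\exp\sup(\xi_1+\dots+\xi_{t+1}-R)\le e^{2tK^2/\mu}\ \mathbb E_\theta\,\frac{e^{-\min R_\theta^+}+e^{-\min R_\theta^-}}2.$$

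Let $v$ minimize $R+\Gamma$. By (6),

$$-\min R_\theta^\pm\le\frac{2K^2}\mu-R(v)-\Gamma(v)\pm2\psi_\theta(v).$$

The fraction under $\mathbb E_\theta$ is therefore at most

$$e^{2K^2/\mu-R(v)}\,e^{-\Gamma(v)}\cosh\big(2\psi_\theta(v)\big)\le e^{2K^2/\mu-\min R},$$

by $\cosh s\le e^{s^2/2}$ and (13). This proves (14) for $t+1$. ■

**Corollary 1:** With probability at least $1-\delta$, every $w\in S$ satisfies

$$G(w)\le2\hat G(w)+\frac{32L^2}{\sigma m}\Big(\frac12+\ln\frac1\delta\Big).\tag{15}$$

*Proof:* Take $t=m$ and $R=m\Gamma$, so that $\mu=4mK^2$ and $\min R=0$. The regularizer cancels in $G-\hat G$, and hence

$$\xi_1+\dots+\xi_m-R=\eta m(G-\hat G)-2m\Gamma=\frac{\eta m}2(G-2\hat G).$$

Thus (14) reads $\mathbb E\exp\big(\frac{\sigma m}{32L^2}\sup(G-2\hat G)\big)\le e^{1/2}$. Apply Markov's inequality. ■

*Proof of Theorem 2:* Use Theorem 1 and Corollary 1, each with $\delta/2$ in place of $\delta$. Note that $\hat G(\tilde w)\le\hat F_\sigma(\tilde w)-\hat F_\sigma(\hat w)$ and $\frac12+\ln\frac2\delta\le\ln\frac4\delta$. So, with probability at least $1-\delta$,

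$$G(\tilde w)\le\frac{2L^2H_{T+1}}{\sigma T\delta}+\frac{32L^2\ln(4/\delta)}{\sigma m}.\tag{16}$$

Since $r\ge0$ and $w^*$ minimizes $F_\sigma$, every $u\in S$ satisfies

$$l(\tilde w)\le F_\sigma(\tilde w)\le F_\sigma(u)+G(\tilde w).$$

Together with (16), this is (9).

Finally, let $\sigma=\epsilon(p-1)/W^2$ and $\|u\|_p\le W$. Then $\sigma r(u)\le\epsilon/2$. Condition (10), rearranged, says exactly that the right side of (16) is at most $\epsilon/2$. ■

## VI. FURTHER DISCUSSION

**What has been removed.** The proofs in [17] and [1] symmetrize and contract. They must then also estimate a Rademacher complexity on a level set, concentrate a supremum around its mean, and pass from level sets to the whole domain. Lemma 3 replaces these last three stages. Symmetrization and contraction survive only as Lemma 2, whose proof is included.

**Origins of the ingredients.** Corollary 1 is, up to constants, the theorem of [17]; what we add is its proof. In Lemma 2, the bound $a_+a_-\le b_+b_-$ is the usual pairing argument for contraction in expectation, as in Meir and Zhang [13]. The line after it is the two-point case of weak majorization. Kakade, Shalev-Shwartz and Tewari [4] derive both regret bounds and linear Rademacher bounds from one strong convexity inequality. Rakhlin and Sridharan [15] obtain martingale tail bounds from regret inequalities. Our double use of Lemma 1 follows the same principle.

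**Why not stability?** Stability gives high-probability fast rates for exact empirical minimizers, even without linear structure [7], [14]. For a predictor with optimization error $\epsilon_{acc}$, however, the resulting bounds contain a term of order $L\sqrt{\epsilon_{acc}/\sigma}$. Combined with Theorem 1, this leads to about $\epsilon^{-4}$ iterations instead of $\epsilon^{-2}$. Theorem 2 needs the linear dependence on $\epsilon_{acc}$ that (15) provides.

**The logarithm in $T$.** The factor $H_{T+1}$ disappears if the solver is reweighted in the manner of Lacoste-Julien, Schmidt and Bach [8]. Put $Q_{t+1}=Q_t+(t+1)(\sigma r+\langle\lambda_{t+1},\cdot\rangle)$, and let $w_t$ minimize $Q_t+(t+1)\sigma r$. Return $w_t$, $0\le t\le T$, with probability proportional to $t+1$.

The modulus in Section V.A becomes $\sigma(t+1)(t+2)/2$ and the Lipschitz constant becomes $(t+1)L$. Each use of (6) then loses at most $L^2/\sigma$, so the expected optimization error is at most $2L^2/(\sigma(T+2))$. For this variant, (8)–(10) hold with $4$ in place of $H_{T+1}$.

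**Subgradients on the boundary.** Proposition 1 of [20] asserts that every subgradient has $\ell_q$ norm at most $L$. At a boundary point this must be read as a rule for choosing $\lambda_t$, since any outward normal vector can be added to a subgradient there. Some such rule is necessary. Take $S=[-1,1]$, $p=2$, $\sigma=1/2$ and $f_\theta(w)=w$, so that $w_1=-1$. Choosing $\lambda_2=-3T$ and $\lambda_t=1$ otherwise gives $w_2=\dots=w_T=1$, each with optimization error $2$. The usual subgradients of the losses in Section IV obey the rule.

## VII. SUMMARY

We have given a self-contained proof of the inverse time dependency of PGS. Lemma 1 bounds how much a Lipschitz term can lower the minimum of a strongly convex function. Applied once per iteration, it bounds the optimization error. Applied once per sample, after that sample has been exchanged for an affine function, it bounds the generalization error with an exponential tail. Adding the two bounds gives the theorem.

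## REFERENCE

[1] F. Bach, *Learning Theory from First Principles*. MIT Press, 2024.

[2] K. Ball, E. Carlen, and E. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, 1994.

[3] S. Kakade and S. Shalev-Shwartz, "Mind the Duality Gap: Logarithmic regret algorithms for online optimization," in *NIPS*, 2008.

[4] S. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization Techniques for Learning with Matrices," *JMLR*, vol. 13, 2012.

[5] S. Kakade, K. Sridharan, and A. Tewari, "On the Complexity of Linear Prediction: Risk Bounds, Margin Bounds, and Regularization," in *NIPS*, 2008.

[6] V. Kanade, P. Rebeschini, and T. Vaškevičius, "Exponential Tail Local Rademacher Complexity Risk Bounds Without the Bernstein Condition," arXiv:2202.11461, 2022.

[7] Y. Klochkov and N. Zhivotovskiy, "Stability and Deviation Optimal Risk Bounds with Convergence Rate $O(1/n)$," in *NeurIPS*, 2021.

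[8] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[9] G. Lecué and P. Rigollet, "Optimal learning with Q-aggregation," *Annals of Statistics*, vol. 42, pp. 211–224, 2014.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[11] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with Square Loss: Localization through Offset Rademacher Complexity," in *COLT*, 2015.

[12] H. B. McMahan, "A Survey of Algorithms and Analysis for Adaptive Online Learning," *JMLR*, vol. 18, 2017.

[13] R. Meir and T. Zhang, "Generalization Error Bounds for Bayesian Mixture Algorithms," *JMLR*, vol. 4, 2003.

[14] T. Nguyen-Cung and B. T. Nguyen, "Algorithmic Stability I: Concentration in Hilbert Space," arXiv:2611.39677, 2026.

[15] A. Rakhlin and K. Sridharan, "On Equivalence of Martingale Tail Bounds and Deterministic Regret Inequalities," arXiv:1510.03925, 2015.

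[16] S. Shalev-Shwartz and N. Srebro, "SVM Optimization: Inverse Dependence on Training Set Size," in *ICML*, 2008.

[17] K. Sridharan, N. Srebro, and S. Shalev-Shwartz, "Fast Rates for Regularized Objectives," in *NIPS*, 2008.

[18] S. Vijaykumar, "Localization, Convexity, and Star Aggregation," in *NeurIPS*, 2021.

[19] L. Xiao, "Dual Averaging Methods for Regularized Stochastic Learning and Online Optimization," *JMLR*, vol. 11, 2010.

[20] Z. A. Zhu, W. Chen, C. Zhu, G. Wang, H. Wang, and Z. Chen, "Inverse Time Dependency in Convex Regularized Learning," in *ICDM*, 2009.

## APPENDIX

*Proof of Example 1:* For $\tau>0$, put $a_j=(w_j^2+\tau)^{1/2}$ and $s=\sum_ja_j^p$. Let primes denote derivatives in a direction $z$. Since $p\le2$ and $w_j^2\le a_j^2$,

$$s''=p\sum_j\big(a_j^{p-2}+(p-2)w_j^2a_j^{p-4}\big)z_j^2\ge p(p-1)\sum_ja_j^{p-2}z_j^2.$$

Because $2/p\ge1$, it follows that

$$\big(\tfrac12s^{2/p}\big)''\ge\tfrac1ps^{2/p-1}s''\ge(p-1)\,s^{(2-p)/p}\sum_ja_j^{p-2}z_j^2\ge(p-1)\|z\|_p^2.$$

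The last step is Hölder's inequality applied to $|z_j|^p=(a_j^{p-2}z_j^2)^{p/2}(a_j^p)^{(2-p)/2}$. Hence $s^{2/p}/(2(p-1))$ is $1$-strongly convex. Let $\tau\to0$ in Definition 2. ■

*Proof of Proposition 1:* Write $f_\theta(w)=\phi(\langle w,x\rangle)$, and let $V$ be the linear span of $S$. Let $\kappa$ be the maximum of $\langle z,x\rangle$ over $z\in V$ with $\|z\|\le1$, and fix a maximizer $z$. If $\kappa=0$, then $f_\theta$ is constant on $S$ and we take $\pi_\theta=0$. Otherwise take $\pi_\theta(w)=L\langle w,x\rangle/\kappa$. This function is $L$-Lipschitz on $S$ and depends measurably on $x$.

Let $U$ be the interior of $S$ relative to $V$. It is convex and dense in $S$. For $w\in U$ and small $|s|$, the point $w+sz$ lies in $S$ and has prediction $\langle w,x\rangle+s\kappa$. So $\phi$ is $(L/\kappa)$-Lipschitz near each point of the interval $\{\langle w,x\rangle:w\in U\}$, and therefore on the whole interval. This proves (4) on $U$, and continuity of $f_\theta$ extends it to $S$. ■
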